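\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\vp}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\title{\bf Values in mixed strategies for stochastic differential games with state constraints and effective Neumann conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
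We study a zero-sum game for a diffusion reflected in a smooth bounded domain, in which both players control a payoff charged on the boundary local time. The action sets are finite, the coefficients are Lipschitz, and the normal variance is positive on the boundary. Actions are drawn at the points of a time partition and held until the next point. Along periodic partitions the values converge to the solution of an Isaacs equation, whose Neumann datum comes from a game on a half-line. In contrast with the unconstrained case, this datum can depend on the pattern of the partition. We prove that the values converge as the mesh vanishes, for every payoff, if and only if at each time and each boundary point at most one player controls the normal variance. We also construct boundary payoffs with entries $0$ and $1$ for which equal steps give a datum arbitrarily close to $0$, and alternating steps give a datum arbitrarily close to $1$.
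\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is a zero-sum stochastic differential game whose state is kept in a bounded domain by reflection, and for which no Isaacs condition is assumed. We ask whether randomization gives such a game a value, and if so, which Neumann condition the value satisfies.

Under the Isaacs condition, the existence of a value for games in the whole space is due to \citet{FS}, and \citet{BL} treated recursive payoffs. When the condition fails, one lets the players randomize along a partition of the time interval and sends the mesh to zero. This idea goes back to \citet{Fl}. \citet{BLQ} proved for stochastic differential games that the limit exists, does not depend on the partitions, and solves the Isaacs equation with the mixed Hamiltonian. They call it the value in mixed strategies. \citet{So} obtained the same conclusion for controlled Markov chains and deterministic dynamics, and \citet{Si} reached the same equation by mixing in continuous time. Other limits can be produced by varying the order of the moves \citep{HS}. In this paper the moves are always simultaneous.

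State constraints bring in the generalized backward stochastic differential equations (GBSDEs) of \citet{PZ}. \citet{LT} used them for optimal control, and \citet{XT} introduced the game considered here, in which the boundary generator $f$ depends on both controls. They associate the Neumann data $\sup_u\inf_v f$ and $\inf_v\sup_u f$ with the lower and upper values. \citet{BLL} recently studied the lower and upper values for random coefficients. These works use pure strategies, and we know of no work on mixed strategies for this model. We take the model from \citet{XT}, but use none of their theorems.

For actions $(u,v)$ in a finite set $U\times V$, the state and the payoff follow
\begin{align}
\dif X_s&=b(s,X_s,u,v)\dif s+\sigma(s,X_s,u,v)\dif B_s+\nabla\phi(X_s)\dif\eta_s,\qquad X_s\in\overline\cO,\label{eq:rsde}\\
-\dif Y_s&=g(s,X_s,Y_s,Z_s,u,v)\dif s+f(s,X_s,Y_s,u,v)\dif\eta_s-\langle Z_s,\dif B_s\rangle.\label{eq:gbsde}
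\end{align}
Here $\nabla\phi$ is the inward unit normal, and the local time $\eta$ increases only when $X\in\partial\cO$. At each point of a partition $\pi$ the players observe the state and draw their actions. As in \citet{Fl} and \citet{So}, the actions are then held until the next point; \citet{BLQ} also let them vary within a stage. Let $W^\pi$ be the value of this game. We assume throughout that the coefficients are Lipschitz and that the \emph{normal variance}
\[a(t,x,u,v):=|\sigma^*(t,x,u,v)\nabla\phi(x)|^2\]
is positive on the boundary; see (H1)--(H2) below. Write $\val$ for the mixed value of a matrix indexed by $(u,v)$, and put
\[H(t,x,y,p,A,u,v):=\tfrac12\Tr\{\sigma\sigma^*A\}+\langle b,p\rangle+g(t,x,y,\sigma^*p,u,v).\]
The results above suggest that $W^\pi$ converges to the solution of
\begin{equation}\label{eq:pde}
\begin{cases}
\partial_tW+\val H(t,x,W,\nabla W,D^2W)=0,&(t,x)\in[0,T)\times\cO,\\
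\partial_nW+F(t,x,W)=0,&(t,x)\in[0,T)\times\partial\cO,\\
W(T,x)=\Phi(x),&x\in\overline\cO,
\end{cases}
\end{equation}
with $F=\val f$. In general this is false. We prove the following.

\begin{itemize}
\item If the step lengths repeat a fixed pattern $\rho=(\rho_1,\dots,\rho_m)$, then $W^\pi$ converges to the solution of \eqref{eq:pde} with $F=\Lambda_\rho(a,f)$, the critical constant of a game on a half-line (Theorems~\ref{thm:cell} and~\ref{thm:conv}).
\item The limit of $W^\pi$ along all partitions exists for every payoff if and only if each boundary matrix $a(t,x,\cdot,\cdot)$ depends on $u$ only or on $v$ only. In that case $F=\val f$ (Theorem~\ref{thm:main}(i)).
\item Suppose that $f$ does not depend on $y$ and that $\val[a]+\val[-a]\ne0$ on the boundary. Then the limit exists for a given payoff if and only if $(a,f)$ satisfies an explicit condition (Theorem~\ref{thm:main}(ii)). It fails for matching pennies with variances $1,2,3,4$.
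\item The constant $\Lambda_\rho$ lies between $\max_u\min_vf$ and $\min_v\max_uf$. There are games in which passing from equal to alternating steps moves it across almost this whole interval (Theorem~\ref{thm:swing}).
\end{itemize}

The reason is that a stage of length $h$ which starts within distance $\sqrt h$ of the boundary produces local time of order $\sqrt h$. Its expectation depends on the actions through $a$ and reweights the entries of $f$. The weights vary with the distance measured in units of $\sqrt h$, so the limit retains information about the grid.

Our convergence proof combines the method of \citet{BS} with the perturbed test functions of \citet{Ev}. Half-space ergodic problems for Neumann data are known from homogenization \citep{Ar,BDLS}, where the layer is caused by oscillating coefficients. Discrete games designed to approximate a prescribed Neumann condition were constructed by \citet{Da}. The main new step here is a rigidity statement: if all patterns give the same constant, then the one-stage operators obey an exact conservation law (Theorem~\ref{thm:mass}).

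Section~\ref{sec:pre} fixes the notation and the assumptions. Section~\ref{sec:cell} solves the half-line problem, and Section~\ref{sec:game} defines the game along a partition. Section~\ref{sec:visc} proves uniqueness and convergence. Section~\ref{sec:value} determines when the value exists. Two technical lemmas are proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}

Let $T>0$ and let $B$ be a finite-dimensional Brownian motion. Let $\cO=\{\phi>0\}\subset\R^n$ be bounded and connected, with $\partial\cO=\{\phi=0\}$. We assume that $\phi\in C^3_b(\R^n)$ equals the signed distance to $\partial\cO$ near $\partial\cO$, and put $\partial_n:=\langle\nabla\phi,\nabla\,\cdot\,\rangle$.

The sets $U$ and $V$ are finite, and the player who chooses $u$ maximizes. We suppress $(u,v)$ and regard the coefficients as matrices. Products and functions of these matrices are taken entry by entry. We often use
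\begin{equation}\label{eq:val}
\min(M-M')\le\val M-\val M'\le\max(M-M').
\end{equation}
The following assumptions are in force.
\begin{enumerate}
\item[(H1)] The functions $b,\sigma,g,f$ are Lipschitz in $(t,x,y,z)$. The functions $b,\sigma,f$ and $g|_{z=0}$ are bounded, and $\Phi\in C(\overline\cO)$.
\item[(H2)] $a>0$ on $[0,T]\times\partial\cO\times U\times V$.
\end{enumerate}

For fixed $(u,v)$ and $X_t=x$, equation \eqref{eq:rsde} has a unique solution. For all $k\ge1$,
\begin{equation}\label{eq:mom}
\E\Big[\sup_{t\le s\le t+h}|X_s-x|^k+\eta_{t+h}^k\Big]\le C_kh^{k/2};
\end{equation}
see, for example, \citet[Proposition 3.1]{BLL}. For $\Psi\in C(\overline\cO)$, equation \eqref{eq:gbsde} with $Y_{t+h}=\Psi(X_{t+h})$ has a unique solution and obeys the comparison theorem \citep{PZ}. We write $G^{t,x;u,v}_{t,t+h}[\Psi]:=Y_t$ for the backward semigroup. It is continuous in $x$ \citep[Theorem 2]{PR}.

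Let $C_b$ be the space of bounded continuous functions on $[0,\infty)$. We identify such functions with their even extensions, and $\int$ without limits means $\int_0^\infty\dif x$. For a real Brownian motion $\beta$, with density $p_s$ at time $s$, set
\[P_sw(x):=\E w(|x+\beta_s|),\qquad \ell_s(x):=\E|x+\beta_s|-x=\int_0^sp_r(x)\dif r.\]
Thus $\ell_s(x)$ is the expected local time of reflected Brownian motion started at $x$. It is positive, decreasing and real-analytic on $[0,\infty)$. It satisfies
\begin{gather}
\ell_s(x)=\sqrt s\,\ell_1(x/\sqrt s),\qquad P_r\ell_s+\ell_r=\ell_{r+s},\qquad \int\ell_s=s/2,\label{eq:ell}\\
(\log\ell_s)'(0)=-\sqrt{\pi/(2s)},\qquad \log\ell_s(x)\sim-x^2/(2s)\quad(x\to\infty).\label{eq:ellasym}
\end{gather}

For $\kappa>0$ put $e_\kappa(x):=\me^{-\kappa x}$ and $\theta_\kappa:=(1-e_\kappa)/\kappa$. Jensen's inequality and $|x+\beta_s|\ge x+\beta_s$ give $\me^{-\kappa\sqrt s}e_\kappa\le P_se_\kappa\le\me^{\kappa^2s/2}e_\kappa$. By It\^o's formula, $P_s\theta_\kappa-\theta_\kappa=\ell_s-\frac\kappa2\int_0^sP_re_\kappa\dif r$. Hence
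\begin{align}
P_s\theta_\kappa-\theta_\kappa&\le\ell_s-\tfrac12\kappa s\,\me^{-\kappa\sqrt s}e_\kappa&&\text{for all }s>0,\label{eq:thup}\\
P_s\theta_\kappa-\theta_\kappa&\ge\ell_s-\kappa s\,e_\kappa&&\text{if }\kappa^2s\le1.\label{eq:thlow}
\end{align}

\section{The game on the half-line}\label{sec:cell}

This section constructs the constant that appears in the Neumann condition.

\subsection{Two estimates for controlled walks}

Let $\cZ$ be a family of laws of real random variables $\zeta$ such that
\begin{equation}\label{eq:Z}
\E\zeta=0,\qquad \E\zeta^2\ge1/K,\qquad \E\me^{3|\zeta|}\le K.
\end{equation}
Let $\cM^+w(x)$ and $\cM^-w(x)$ be the supremum and the infimum of $\E w(|x+\zeta|)$ over $\cZ$. Part (ii) of the next lemma uses a coupling in doubled variables, in the spirit of \citet{LP}.

\begin{lem}\label{lem:walk}
\begin{enumerate}
\item[(i)] For each $\gamma\in(0,1]$ there are $R,\vp_0>0$, depending only on $K$ and $\gamma$, such that no $D\in C_b$ satisfies $\cM^+D-D\ge\mathbf 1_{[0,R]}-\vp_0e_\gamma$.
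\item[(ii)] Suppose also that every law in $\cZ$ has a density bounded below by one positive continuous function $k$. Let $L<\infty$, and let $w\in C_b$ be constant on $[L,\infty)$ and satisfy
\[\cM^-w-e_1\le w\le\cM^+w+e_1\quad\text{on }[0,L].\]
Then $|w(x)-w(y)|\le C\me^{-\gamma(x\wedge y)}$, where $C$ and $\gamma\in(0,1]$ depend only on $K$ and $k$.
\end{enumerate}
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\E[\zeta^2\me^{-|\zeta|}]\ge K^{-3}$. Since $\me^{-t}-1+t\ge\frac12t^2\me^{-|t|}$, we have $\E\me^{-\gamma\zeta}\ge1+2c_\gamma$ with $c_\gamma:=\gamma^2/(4K^3)$. Define $R_\gamma$ by $2K\me^{-R_\gamma}=c_\gamma$.

(i) Separating the event $\{\zeta<-x\}$, we get
\[\E\me^{-\gamma|x+\zeta|}\ge\me^{-\gamma x}(1+2c_\gamma-K\me^{-2x}),\qquad \E|x+\zeta|\le x+K\me^{-2x}.\]
So $\chi(x):=\me^{-\gamma x}-x$ satisfies $\cM^-\chi-\chi\ge c_\gamma e_\gamma-2K\mathbf 1_{[0,R_\gamma]}$. Take $R=R_\gamma$ and $\vp_0=c_\gamma/(4K)$. If $D$ were as stated, then $\cM^+(2KD+\chi)>2KD+\chi$ everywhere. This is impossible, because $2KD+\chi$ attains its maximum.

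(ii) Put $R=R_1$, $q=\frac12\wedge\min_{[0,R+1]}k$, $\vp=q/4$, $\gamma=q/(8K)$, and
\[\Theta(x,y):=\me^{-\gamma(x\wedge y)}\big(1-\vp\me^{-|x-y|}\big).\]
Let $A$ be the maximum of $(w(x)-w(y))/\Theta(x,y)$ on $[0,L]^2$. Since $\Theta$ increases in the larger variable, $|w(x)-w(y)|\le A\Theta(x,y)$ for all $x,y\ge0$. Suppose that $A>0$ is attained at $(x,y)$. Replacing $w$ by $-w$ if necessary, we may assume $z:=x-y>0$.

Suppose $z\ge R$. Considering the cases $\zeta\ge-z$ and $\zeta<-z$, and using $\me^{\gamma|\zeta|}\le1+\gamma\me^{|\zeta|}$, we find
\[\me^{\gamma y}\Theta(|x+\zeta|,y)\le1-\vp\me^{-z-\zeta}+2\vp\me^{|\zeta|}\mathbf 1_{\{|\zeta|>z\}}.\]
The right side has mean at most $1-\vp\me^{-z}(1+2c_1-2K\me^{-z})$. Thus $\E\Theta(|x+\zeta|,y)\le\Theta(x,y)-c_1\vp\me^{-x}$. The inequality $w(x)\le\cM^+w(x)+\me^{-x}$ now gives $A\le1/(c_1\vp)$.

Suppose $z<R$. Any two laws in $\cZ$ can be coupled so that $x+\zeta=y+\zeta'$ with probability at least $q$. Moreover,
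\[\Theta(|x+\zeta|,|y+\zeta'|)\le\me^{-\gamma y}\big(1+\gamma\me^{|\zeta|}+\gamma\me^{|\zeta'|}\big).\]
The hypothesis at $x$ and at $y$ gives $A(1-\vp)\le A(1-q+2\gamma K)+2$. Hence $A\le4/q$.
\end{proof}

\subsection{The effective Neumann constant}

In this subsection $a$ and $f$ are constant matrices, with $0<a_*\le a\le a^*$. A \emph{pattern} is a finite sequence $\rho=(\rho_1,\dots,\rho_m)$ of positive numbers, and $|\rho|:=\sum_j\rho_j$. Define operators on $C_b$ by
\[S^f_hw(x):=\val\big[P_{ah}w(x)+f\,\ell_{ah}(x)\big],\qquad S^f_\rho:=S^f_{\rho_1}\cdots S^f_{\rho_m}.\]
They are monotone and commute with the addition of constants. They are continuous under bounded pointwise convergence, and they map bounded sets to equi-Lipschitz sets. Brownian scaling gives
\begin{equation}\label{eq:scale}
S^f_{h\rho}\big[\sqrt h\,w(\cdot/\sqrt h)\big]=\sqrt h\,(S^f_\rho w)(\cdot/\sqrt h).
\end{equation}

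Let $\cZ_\rho$ consist of the laws of $\sum_j\sqrt{\alpha_j\rho_j}\,\zeta_j$. Here the $\zeta_j$ are independent standard normal variables, and $\alpha_j\in[a_*,a^*]$ is a Borel function of $\zeta_1,\dots,\zeta_{j-1}$. Then \eqref{eq:Z} holds with $K$ depending only on $a_*,a^*,|\rho|$. Conditioning on the first $m-1$ terms gives a lower bound $k$ for the densities, which depends in addition only on $\rho_m$.

Induction on $m$, with \eqref{eq:val} and \eqref{eq:ell}, gives for $c\ge0$
\begin{gather}
\cM_\rho^-(w-w')\le S^f_\rho w-S^f_\rho w'\le\cM^+_\rho(w-w'),\label{eq:lin}\\
c\,\ell_{a_*|\rho|}\le S^{f+c}_\rho w-S^f_\rho w\le c\,\ell_{a^*|\rho|},\qquad |S^f_\rho w-S^0_\rho w|\le\|f\|\,\ell_{a^*|\rho|},\label{eq:shift}
\end{gather}
where $\|f\|=\max|f|$. Note that $S^0_\rho0=0$.

\begin{thm}\label{thm:cell}
\begin{enumerate}
\item[(i)] There is a unique number $\lambda=\Lambda_\rho(a,f)$ for which $S^{f-\lambda}_\rho w=w$ has a solution in $C_b$. There is a Lipschitz solution, called a corrector, with $|w|\le Ce_\gamma$. The constants $C$ and $\gamma\in(0,1]$ depend only on $a_*,a^*,\|f\|,|\rho|,\rho_m$.
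\item[(ii)] If $z\in C_b$ and $S^{f-\lambda}_\rho z\le z$ (resp., $\ge z$), then $\Lambda_\rho(a,f)\le\lambda$ (resp., $\ge\lambda$).
\item[(iii)] The function $\Lambda_\rho$ is continuous in $(a,f)$ and nondecreasing in $f$. It satisfies $\Lambda_\rho(a,f+c)=\Lambda_\rho(a,f)+c$ and
\[\max_u\min_vf\le\Lambda_\rho(a,f)\le\min_v\max_uf.\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $L<\infty$. On the functions in $C_b$ that are constant on $[L,\infty)$, define $A_\lambda w(x):=S^{f-\lambda}_\rho w(x\wedge L)$. By \eqref{eq:lin} and the density bound, $A_\lambda$ is a strict contraction for the seminorm $\sup w-\inf w$. So $A_\lambda w=w+c(\lambda)$ for some function $w$ and some number $c(\lambda)$.

Since $c(\lambda)=\lim_jA_\lambda^j0/j$, the function $c$ is Lipschitz, and $c(\min f)\ge0\ge c(\max f)$. Choose a zero $\lambda_L\in[\min f,\max f]$, and a fixed point $w_L$ with $w_L(L)=0$. By \eqref{eq:shift}, $|S_\rho^{f-\lambda_L}0|\le Ce_1$. So \eqref{eq:lin} and Lemma~\ref{lem:walk}(ii) give $|w_L|\le Ce_\gamma$, uniformly in $L$. The $w_L$ are equi-Lipschitz, and a limit point as $L\to\infty$ is a corrector.

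Next suppose that $S_\rho^{f-\lambda}w\ge w$ and $S_\rho^{f-\lambda'}z\le z$, with $w,z\in C_b$ and $\lambda>\lambda'$. By \eqref{eq:lin} and \eqref{eq:shift}, $D=w-z$ satisfies $\cM^+_\rho D-D\ge(\lambda-\lambda')\ell_{a_*|\rho|}$. A large multiple of $D$ contradicts Lemma~\ref{lem:walk}(i). This proves uniqueness and (ii).

Along a convergent sequence of data, the correctors have a limit point. Uniqueness therefore gives continuity. The remaining assertions follow from (ii); for the two bounds, take $z=0$.
\end{proof}

\begin{dfn}\label{dfn:bal}
The matrix $a$ is \emph{one-sided} if it depends on $u$ only or on $v$ only. The pair $(a,f)$ is \emph{balanced} at level $\lambda$ if
\[\val\big[(f-\lambda)\,\ell_a(x)\big]=0\quad\text{for all }x\ge0.\]
\end{dfn}

\begin{rmk}\label{rmk:bal}
If $(a,f)$ is balanced at level $\lambda$, then $S_h^{f-\lambda}0=0$ for all $h$, so $\Lambda_\rho(a,f)=\lambda$ for every pattern. The pair is balanced at level $\val f$ in two cases. The first is when $f$ has a pure saddle point, since positive weights preserve the signs of the entries. The second is when $a$ is one-sided, since multiplying rows, or columns, by positive numbers preserves the value zero.
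\end{rmk}

\section{Stochastic differential games along partitions}\label{sec:game}

For a partition $\pi=\{0=t_0<\dots<t_N=T\}$, define $W^\pi(T,\cdot):=\Phi$ and
\begin{equation}\label{eq:dpp}
W^\pi(t_k,x):=\val\,G^{t_k,x;u,v}_{t_k,t_{k+1}}\big[W^\pi(t_{k+1},\cdot)\big].
\end{equation}
These functions are continuous in $x$.

The recursive payoff of a pair of Markov mixed strategies is obtained by replacing $\val$ in \eqref{eq:dpp} by the average over the two mixed actions. By the comparison theorem, Borel selections of optimal mixed actions form a saddle point with payoff $W^\pi$. If $g$ and $f$ do not depend on $(y,z)$, then \eqref{eq:dpp} is Shapley's equation. In that case $W^\pi$ is the value of $\E[\Phi(X_T)+\int g\dif s+\int f\dif\eta]$ over all behaviour strategies.

\begin{dfn}
The game has a \emph{value in mixed strategies} if there is $W\in C([0,T]\times\overline\cO)$ such that $\max_{\pi\times\overline\cO}|W^\pi-W|\to0$ as the mesh of $\pi$ tends to zero. A partition is \emph{$\rho$-periodic} if $t_{k+1}-t_k=\vp^2\rho_{k+1}$ for some $\vp>0$ and all $k$, with indices of $\rho$ taken modulo $m$.
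\end{dfn}

The next lemma describes a single stage and is proved in Section~\ref{sec:app}. Part (i) is a form of the representation theorem of \citet{BCHMP}.

\begin{lem}\label{lem:stage}
\begin{enumerate}
\item[(i)] Let $\varphi\in C^2([0,T]\times\overline\cO)$. Uniformly in $t$, in $|c|\le1$, and in $x$ in a compact subset of $\cO$,
\[G^{t,x}_{t,t+h}[\varphi(t+h,\cdot)+c]=\varphi+c+h\big(\partial_t\varphi+H(t,x,\varphi+c,\nabla\varphi,D^2\varphi)\big)+o(h),\]
where the right side is evaluated at $(t,x)$.
\item[(ii)] Let $\Psi=\varphi+\omega\circ\phi$, where $\varphi\in C^2(\overline\cO)$ and $\omega$ is Lipschitz on $[0,\infty)$. For $x$ near $\partial\cO$, let $d=\phi(x)$ and let $\bar x$ be the nearest boundary point. Then
\begin{gather*}
G^{t,x}_{t,t+h}[\Psi]=\varphi(x)+P_{a(t,x)h}\omega(d)+\big(\partial_n\varphi(\bar x)+f(t,\bar x,\Psi(x))\big)\ell_{a(t,x)h}(d)+O(h),\\
\ell_{a(t,x)h}(d)=\ell_{a(t,\bar x)h}(d)+O(h).
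\end{gather*}
The constants depend only on the data, $\|\varphi\|_{C^2}$ and the Lipschitz constant of $\omega$.
\end{enumerate}
\end{lem}

\section{Viscosity solutions of Isaacs equations}\label{sec:visc}

Every Neumann datum $F$ in this section is continuous on $[0,T]\times\partial\cO\times\R$ and uniformly Lipschitz in $y$.

\begin{dfn}
A bounded upper semicontinuous function $W$ on $[0,T]\times\overline\cO$ is a \emph{subsolution} of \eqref{eq:pde} if $W(T,\cdot)\le\Phi$ and the following holds. Whenever $\varphi\in C^2$ and $W-\varphi$ has a maximum at $(t,x)$ with $t<T$, either
\[\partial_t\varphi+\val H(t,x,W,\nabla\varphi,D^2\varphi)\ge0,\]
or $x\in\partial\cO$ and $\partial_n\varphi+F(t,x,W)\ge0$. Supersolutions are defined symmetrically. A \emph{viscosity solution} is both a subsolution and a supersolution.
\end{dfn}

\subsection{Viscosity solutions: Uniqueness result}

The following lemma adapts the Neumann argument of \citet[Section 7]{CIL}. It is proved in Section~\ref{sec:app}.

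\begin{lem}\label{lem:diff}
Let $W_1$ be a subsolution with datum $F_1$, and $W_2$ a supersolution with datum $F_2$. Let $\chi\in C^2$, and let $W_1-W_2-\chi$ have a maximum at $(t,x)$ with $t<T$. Then, at this point, either
\begin{equation}\label{eq:alt1}
\partial_t\chi+\tfrac12\max_{u,v}\Tr\{\sigma\sigma^*D^2\chi\}+K_0\big(|\nabla\chi|+|W_1-W_2|\big)\ge0,
\end{equation}
or $x\in\partial\cO$ and
\begin{equation}\label{eq:alt2}
\partial_n\chi+F_1(t,x,W_1)-F_2(t,x,W_2)\ge0.
\end{equation}
The constant $K_0$ depends only on $b,\sigma,g$.
\end{lem}

\begin{thm}\label{thm:uniq}
Assume (H1)--(H2).
\begin{enumerate}
\item[(i)] A subsolution $W_1$ and a supersolution $W_2$ with the same datum satisfy $W_1\le W_2$.
\item[(ii)] If $W$ is a viscosity solution for both $F_1$ and $F_2$, then $F_1(t,x,W)=F_2(t,x,W)$ on $[0,T]\times\partial\cO$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $\chi_0=\me^{A(T-t)-A'\phi(x)}$, and suppose that $\vartheta:=\max (W_1-W_2)/\chi_0>0$. Take $\chi=\vartheta\chi_0$. At a maximum point we have $t<T$ and $W_1-W_2=\chi$. Inequality \eqref{eq:alt2} fails if $A'$ exceeds the Lipschitz constant of $F$. Inequality \eqref{eq:alt1} then fails for large $A$.

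(ii) Suppose that $F_2-F_1=2\delta>0$ at $(t,x,W(t,x))$. By continuity we may take $t<T$. Apply Lemma~\ref{lem:diff} with $W_1=W_2=W$ and $\chi=\delta\theta_\kappa\circ\phi$. The left side of \eqref{eq:alt2} is $-\delta$. The left side of \eqref{eq:alt1} is at most $\delta(C-\frac12\kappa\min a(t,x))$, which is negative for large $\kappa$ by (H2).
\end{proof}

\subsection{Viscosity solutions: Convergence result}

By Theorem~\ref{thm:cell}(iii), the function
\[F_\rho(t,x,y):=\Lambda_\rho\big(a(t,x),f(t,x,y)\big)\]
is continuous, and Lipschitz in $y$.

\begin{thm}\label{thm:conv}
Assume (H1)--(H2).
\begin{enumerate}
\item[(i)] Along $\rho$-periodic partitions with vanishing mesh, $W^\pi$ converges uniformly to the unique viscosity solution of \eqref{eq:pde} with $F=F_\rho$.
\item[(ii)] Suppose that $(a(t,x),f(t,x,y))$ is balanced, at a level $F(t,x,y)$, for all $(t,x,y)\in[0,T]\times\partial\cO\times\R$. Then the game has a value in mixed strategies, and this value solves \eqref{eq:pde}.
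\end{enumerate}
\end{thm}

\begin{proof}
Fix a sequence of partitions with vanishing mesh, $\rho$-periodic in case (i). In case (ii), $F=F_\rho$ for every $\rho$ by Remark~\ref{rmk:bal}. Let $\overline W$ and $\underline W$ be the upper and lower half-relaxed limits of $W^\pi$ over the grid points. We show that $\overline W$ is a subsolution. The proof that $\underline W$ is a supersolution is symmetric. Theorem~\ref{thm:uniq}(i) then gives $\overline W=\underline W$, which is uniform convergence.

\textbf{First Step: bounds and terminal condition.} Given $\delta>0$, choose $\Phi_\delta\in C^2$ with $\Phi\le\Phi_\delta\le\Phi+\delta$ and $\partial_n\Phi_\delta\le-\sup|f|$ on $\partial\cO$. To do so, subtract $A\theta_\kappa\circ\phi$ from a smooth approximation of $\Phi+\delta/2$, with first $A$ and then $\kappa$ large. It\^o's formula, the comparison theorem and backward induction give $W^\pi(t_k,\cdot)\le\Phi_\delta+C_\delta(T-t_k)$. A symmetric lower bound holds. So $\overline W$ is bounded and $\overline W(T,\cdot)\le\Phi$.

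\textbf{Second Step: interior points.} Let $\overline W-\varphi$ have a strict maximum, equal to $0$, at $(t_0,x_0)$ with $t_0<T$. Along a subsequence, $W^\pi-\varphi$ has maximum points $(t_k,x)\to(t_0,x_0)$, with maxima $c\to0$. By \eqref{eq:dpp},
\[\varphi(t_k,x)+c\le\val\,G^{t_k,x}_{t_k,t_{k+1}}[\varphi(t_{k+1},\cdot)+c].\]
If $x_0\in\cO$, Lemma~\ref{lem:stage}(i) gives the required inequality.

\textbf{Third Step: boundary points in case (i).} Let $x_0\in\partial\cO$, and put
\[p=\partial_n\varphi(t_0,x_0),\quad a_0=a(t_0,x_0),\quad f_0=f(t_0,x_0,\varphi(t_0,x_0)),\quad\lambda=\Lambda_\rho(a_0,f_0).\]
We claim that $p+\lambda\ge0$. Suppose instead that $p+\lambda=-2\delta<0$.

A corrector for $(a_0,f_0)$ gives an $m$-periodic sequence of Lipschitz functions with $w_k=S^{f_0-\lambda}_{\rho_{k+1}}w_{k+1}$ and $|w_k|\le Ce_\gamma$. For a large fixed $\kappa$, set
\[\omega_k:=\vp w_k(\cdot/\vp)+\delta\theta_{\gamma/\vp}+\delta\theta_\kappa.\]
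The Lipschitz constants of $\omega_k$ are bounded independently of $\vp$ and $\kappa$. As $\vp\to0$, $\omega_k$ converges uniformly to $\delta\theta_\kappa$, which is nonnegative and vanishes at $0$. So, along a subsequence, $W^\pi-\varphi-\omega_k\circ\phi$ has maximum points $(t_k,x)\to(t_0,x_0)$, with maxima tending to $0$.

Write $h=\vp^2\rho_{k+1}$, $d=\phi(x)$, $\xi=d/\vp$ and $\tilde a=a(t_k,x)$. Equation \eqref{eq:dpp} and Lemma~\ref{lem:stage}(ii) give
\[\omega_k(d)\le\val\big[P_{\tilde ah}\omega_{k+1}(d)+(p+f_0+o(1))\ell_{\tilde ah}(d)\big]+C_0h.\]
Apply \eqref{eq:thup} to the two $\theta$-terms, and use $p+2\delta=-\lambda$. For small $\vp$ we obtain
\begin{align*}
\vp w_k(\xi)\le{}&\vp\val\big[P_{\tilde a\rho_{k+1}}w_{k+1}(\xi)+(f_0-\lambda+o(1))\ell_{\tilde a\rho_{k+1}}(\xi)\big]\\
&-c_0\delta\vp\me^{-\gamma\xi}+(C_0-c_0\delta\kappa)h,
\end{align*}
where $C_0$ and $c_0>0$ do not depend on $\kappa$.

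Now $\tilde a\to a_0$, and $\int_\R|p_{s'}-p_s|\me^{|z|}\dif z\to0$ as $s'\to s>0$. Since $w_{k+1}$ and $\ell$ decay exponentially, the term $\val[\,\cdots]$ equals $w_k(\xi)+o(1)\me^{-\gamma\xi}$, uniformly in $\xi$. For $\kappa>C_0/(c_0\delta)$ this is a contradiction.

\textbf{Fourth Step: boundary points in case (ii).} Argue in the same way with $\omega_k=\delta\theta_\kappa$, using both formulas of Lemma~\ref{lem:stage}(ii). With $h=t_{k+1}-t_k$ and some $y\to\varphi(t_0,x_0)$, we get
\[0\le\val\big[\big(\partial_n\varphi(t_{k+1},\bar x)+\delta+f(t_k,\bar x,y)\big)\ell_{a(t_k,\bar x)h}(d)\big]+(C_0-c_0\delta\kappa)h.\]
Eventually $\partial_n\varphi(t_{k+1},\bar x)+\delta\le-F(t_k,\bar x,y)$. The pair at $(t_k,\bar x,y)$ is balanced, so the first term is at most $0$. For large $\kappa$ this is again a contradiction.
\end{proof}

\section{Existence of the value in mixed strategies}\label{sec:value}

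By Theorems~\ref{thm:uniq}(ii) and~\ref{thm:conv}(i), a value can exist only if the constants $\Lambda_\rho$ agree for all patterns. We now examine this condition for constant matrices $a$ and $f$.

\subsection{A conservation law}

\begin{thm}\label{thm:mass}
For $\lambda\in\R$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Lambda_\rho(a,f)=\lambda$ for every pattern $\rho$;
\item[(b)] $\int S^{f-\lambda}_\rho0=0$ for every pattern $\rho$.
\end{enumerate}
If $\val[a]+\val[-a]\neq0$, they are also equivalent to
\begin{enumerate}
\item[(c)] $(a,f)$ is balanced at level $\lambda$.
\end{enumerate}
\end{thm}

To prove that (a) implies (b), we place a very short copy of $\rho$ between one long stage and many much shorter stages. The short stages make the continuation value smooth. The long stage then sees only the integral of the disturbance caused by the copy of $\rho$.

\begin{proof}
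Replace $f$ by $f-\lambda$, so that $\lambda=0$, and write $S=S^f$.

The function $\Gamma(q):=\frac12\val[qa]$ is linear on each half-line, with slopes in $[a_*/2,a^*/2]$. So it is convex or concave. For bounded Lipschitz $w$ on $\R$, let $N_sw$ be the unique bounded viscosity solution of
\[\partial_sy=\Gamma(y''),\qquad y(0)=w.\]
We use the interior Evans--Krylov estimate \citep{Wa}. It states that, for some $\alpha\in(0,1)$ and all $0<s_0<s_1$, the $C^{1+\alpha/2,2+\alpha}$ norm of $y$ on $[s_0,s_1]\times[x-1,x+1]$ is at most $C\sup|y|$, the supremum being over $[0,s_1]\times[x-2,x+2]$. If $|w|\le C\me^{-\gamma|x|}$, comparison with exponential solutions shows that this norm is $O(\me^{-\gamma|x|})$.

\textbf{First Step: many short stages.} Assume (a). We claim that, for Lipschitz $w\in C_b$,
\begin{equation}\label{eq:fine}
(S_{s/j})^jw\to N_sw\quad\text{boundedly and pointwise as }j\to\infty.
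\end{equation}
Consider the game on $\cO=(0,L)$ with horizon $s$, $b=g=0$, $\sigma=\sqrt a$, boundary payoff $f$ and $\Phi=w$. Since $\Lambda_{(1)}=0$, Theorem~\ref{thm:conv}(i) shows that its values along equal steps converge to the solution with $F=0$. At time $0$ this solution is $N_sw^L$, where $w^L$ is the even $2L$-periodic extension of $w|_{[0,L]}$.

The function $(S_{s/j})^jw$ is the value of the same game on $[0,\infty)$. Regard strategies as functions of past actions and noise. Then the two games coincide until the state reaches $L$. For a fixed starting point, this event has probability tending to $0$ as $L\to\infty$, and the payoffs are bounded in $L^2$. Both statements are uniform in $j$ and in the strategies. Finally $N_sw^L\to N_sw$ by comparison. This proves \eqref{eq:fine}.

\textbf{Second Step: fixed points.} Fix $\rho$. By \eqref{eq:scale} we may assume $|\rho|=1$. For $0\le\delta\le1/2$, put
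\[A_\delta:=S_1S_{\delta\rho}N_{1-\delta},\]
where $S_{0\rho}$ is the identity. Consider the pattern made of $\delta\rho$, then $j$ entries $(1-\delta)/j$, then the entry $1$. It has total length $2$ and last entry $1$. By (a) and Theorem~\ref{thm:cell}(i), it has a corrector $w_j$ with $\lambda=0$ and $|w_j|\le Ce_\gamma$, where $C$ and $\gamma$ do not depend on $j$ or $\delta$.

The functions $v_j=S_1w_j$ are equi-Lipschitz, are $O(e_\gamma)$, and satisfy $v_j=S_1S_{\delta\rho}(S_{(1-\delta)/j})^jv_j$. A subsequence converges uniformly. By \eqref{eq:fine}, its limit $v^\delta$ satisfies
\[A_\delta v^\delta=v^\delta,\qquad |v^\delta|\le Ce_\gamma.\]
By \eqref{eq:lin} and \eqref{eq:fine}, we also have $A_\delta w-A_\delta w'\le\cM^+(w-w')$ for Lipschitz $w,w'\in C_b$. Here $\cM^+$ corresponds to the union of the families $\cZ_{\rho'}$ with $|\rho'|=2$, which satisfies \eqref{eq:Z}.

\textbf{Third Step: (a) implies (b).} Put $v=v^0$, $y=N_{1-\delta}v$ and
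\[E_\delta:=S_{\delta\rho}y-N_1v-S_{\delta\rho}0.\]
The regularity estimate gives $|y-N_1v|\le C\delta e_\gamma$. For $h\le1$ and $z\in C_b$, it also gives
\[|S_h(y+z)-y-S_hz|\le\max_{u,v}|P_{ah}y-y|\le Che_\gamma.\]
Iterating over the entries of $\delta\rho$, we get $|E_\delta|\le C\delta e_\gamma$.

By Taylor's formula, $\|S^0_hN_sv-N_{s+h}v\|_\infty\le Ch^{1+\alpha/2}$ for $\frac12\le s<s+h\le1$. Hence, by \eqref{eq:shift},
\[|E_\delta(x)|\le C\delta^{1+\alpha/2}+2\|f\|\ell_{a^*\delta}(x)=o(\delta)\quad\text{for each }x>0.\]
Together, these two bounds show that $E_\delta/\delta\to0$ in $L^1$.

Let $I=\int S_\rho0$. By \eqref{eq:scale}, $\delta^{-1}S_{\delta\rho}0$ has integral $I$ and concentrates at $0$. So, for each entry of $a$,
\[\delta^{-1}P_a(S_{\delta\rho}y-N_1v)\to2Ip_a\quad\text{uniformly.}\]
These functions are bounded by $Ce_\gamma$, because $P_a\ell_{a^*\delta}=\ell_{a+a^*\delta}-\ell_a$. The error in the convergence is therefore $o(1)e_{\gamma/2}$.

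Suppose that $I>0$, and let $D=v-v^\delta$. Since $v=S_1N_1v$, inequality \eqref{eq:val} gives
\[\cM^+D-D\ge A_\delta v-v\ge\delta\Big(2I\min_{u,v}p_a-o(1)e_{\gamma/2}\Big).\]
For small $\delta$, a multiple of $D$ contradicts Lemma~\ref{lem:walk}(i). If $I<0$, use $v^\delta-v$ instead. Thus $I=0$.

\textbf{Fourth Step: (b) implies (a).} Suppose that $\mu=\Lambda_\rho(a,f)>0$, and let $w$ be a corrector. By \eqref{eq:shift}, $(S_\rho)^jw\ge w+\mu\ell_{a_*j|\rho|}$. By \eqref{eq:lin} and Chebyshev's inequality,
\[|(S_\rho)^jw-(S_\rho)^j0|(x)\le C\me^{-\gamma x/2}+C\big(1\wedge jx^{-2}\big).\]
Hence $\int(S_\rho)^j0\ge\frac12\mu a_*|\rho|j-C\sqrt j$. This contradicts (b) for large $j$. The case $\mu<0$ is symmetric.

\textbf{Fifth Step: condition (c).} By Remark~\ref{rmk:bal}, (c) implies (a). Conversely, assume (a) and (b), and put $r=S_10$ and $y=N_sr$. By \eqref{eq:fine}, \eqref{eq:shift} and dominated convergence, $\int N_sr=0$ for all $s>0$. Since $y$ is even, $\int y''=0$. Therefore
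\[0=\frac{\dif}{\dif s}\int N_sr=\int\Gamma(y'')=\frac{\val[a]+\val[-a]}4\int|y''|.\]
If the factor is nonzero, then $N_sr=0$ for all $s>0$. Letting $s\to0$ gives $r=0$, which is (c).
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{pro}\label{pro:two}
If $a$ is not one-sided, there are a matrix $f$ and patterns $\rho,\rho'$ with $\Lambda_\rho(a,f)\neq\Lambda_{\rho'}(a,f)$.
\end{pro}

\begin{proof}
Suppose that for every $f$ all patterns give the same constant $\lambda$. Theorem~\ref{thm:mass} and \eqref{eq:shift} give $|\int S_1^f0|\ge|\lambda|a_*/2$, and $|\int S^f_hS^f_10|\le|\lambda|a^*$ for $h\le1$. Thus, for all $f$ and all $h\le1$,
\begin{equation}\label{eq:key}
\Big|\int S^f_hS^f_10\Big|\le\frac{2a^*}{a_*}\Big|\int S^f_10\Big|.
\end{equation}
This inequality survives the following kind of limit. Suppose that $S^{f_M}_hw$ converges pointwise as $M\to\infty$, for all $h$ and all $w\in C_b$, and that $|S^{f_M}_h0|\le C\ell_{a^*h}$ uniformly in $M$. Then the limit operators satisfy \eqref{eq:key}, by \eqref{eq:lin} and dominated convergence.

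\textbf{First Step: reduction to two actions.} The matrix $a$ has a nonconstant row and a nonconstant column. Hence so does some $2\times2$ submatrix, indexed by $U_0\times V_0$. Extend a matrix $f$ on $U_0\times V_0$ by $-M$ on the rows outside $U_0$, and by $M$ on the remaining entries.

For fixed $w$ and $x$, the added actions are eliminated by dominance when $M$ is large. Playing in $U_0$, or in $V_0$, shows that $|S_h0|\le\|f\|\ell_{a^*h}$, where $\|f\|$ refers to the original matrix. So \eqref{eq:key} holds for the submatrix. From now on $a=(a_{ij})$ is $2\times2$ and not one-sided, and $\ell_{ij}:=\ell_{a_{ij}}$.

\textbf{Second Step: choice of the payoff.} We produce operators that satisfy \eqref{eq:key} and have the form
\begin{equation}\label{eq:form}
\tilde S_hw(x)=P_{a_0h}w(x)+\sqrt h\,Q\Big(\frac x{\sqrt h},\frac{(P_{a_1h}-P_{a_0h})w(x)}{\sqrt h}\Big),\qquad a_1\ne a_0.
\end{equation}
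Let $D>0$. Recall that, for positive $A,B,C,D$,
\[\val\begin{pmatrix}A&-B\\-C&D\end{pmatrix}=\frac{AD-BC}{A+B+C+D}.\]

\emph{Case 1: both rows of $a$ are nonconstant.} Order the columns so that $a_{12}<a_{11}$, and take $f_M=\big(\begin{smallmatrix}M&-M\\-1&D\end{smallmatrix}\big)$. The formula above gives $|S_h^{f_M}0|\le(1+D)\ell_{a^*h}$. As $M\to\infty$, the first row forces the minimizer to give the first column probability at most $\ell_{12}/(\ell_{11}+\ell_{12})$. Under this constraint the minimizer makes the second row as small as possible. So the limit is \eqref{eq:form}, with $a_0=a_{22}$, $a_1=a_{21}$ and
\[Q(\cdot,q)=D\ell_{22}-\frac{\ell_{12}}{\ell_{11}+\ell_{12}}\,(D\ell_{22}+\ell_{21}-q)^+.\]
If both columns of $a$ are nonconstant, exchange the players.

\emph{Case 2: $a$ has a constant row and a constant column.} After relabelling, $a_{12}=a_{21}=a_{22}=:a_0$ and $a_{11}=:a_1\ne a_0$. Take $f=\big(\begin{smallmatrix}1&-1\\-1&D\end{smallmatrix}\big)$. Then $S^f_h$ itself has the form \eqref{eq:form}, with
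\[Q(\cdot,q)=\val\begin{pmatrix}\ell_{11}+q&-\ell_{12}\\-\ell_{21}&D\ell_{22}\end{pmatrix}\in[-\ell_{21},D\ell_{22}].\]

In both cases $Q(\xi,q)$ is nondecreasing and $1$-Lipschitz in $q$. Its $q$-derivative is bounded below by a positive constant for $\xi\le1$ and small $|q|$. By \eqref{eq:ellasym}, $|Q(\xi,q)|\le C(1+|q|)\me^{-\xi}$.

The function $r:=\tilde S_10=Q(\cdot,0)$ equals $D\ell_{11}\ell_{22}-\ell_{12}\ell_{21}$ divided by a positive real-analytic function. Its integral is negative for small $D$ and positive for large $D$. Fix $D$ with $\int r=0$.

We claim that $r\not\equiv0$. Otherwise \eqref{eq:ellasym} gives $a_{11}^{-s}+a_{22}^{-s}=a_{12}^{-s}+a_{21}^{-s}$ for $s=\frac12$ and for $s=1$. Then $\{a_{11},a_{22}\}=\{a_{12},a_{21}\}$, so $a$ is one-sided, which is excluded.

\textbf{Third Step: the contradiction.} Put $q_h(\xi)=h^{-1/2}(P_{a_1h}-P_{a_0h})r(\sqrt h\xi)$. We have $\int P_{a_0h}r=\int r=0$. So \eqref{eq:key} and \eqref{eq:form} give
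\begin{equation}\label{eq:zero}
\int_0^\infty\big(Q(\xi,q_h(\xi))-Q(\xi,0)\big)\dif\xi=0\quad\text{for all }h\le1.
\end{equation}
The function $r$ is bounded, analytic and nonconstant. Hence $r(x)=r(0)+cx^k+O(x^{k+1})$ on $[0,\infty)$, for some $k\ge1$ and $c\ne0$. It follows that
\[q_h(\xi)=h^{(k-1)/2}\psi(\xi)+O\big(h^{k/2}(1+\xi^{k+1})\big),\qquad \psi(\xi):=c\big(\E|\xi+\beta_{a_1}|^k-\E|\xi+\beta_{a_0}|^k\big).\]
Since $|x|^k$ is convex and not affine, $\psi$ has no zero. Assume $\psi>0$; the other case is symmetric.

Split the integral in \eqref{eq:zero} at $1$ and at $R_h=h^{-1/(4k+8)}$. For small $h$, the first part is at least $c'h^{(k-1)/2}$, with $c'>0$. The second part is at least $-Ch^{k/2}R_h^{k+2}=-Ch^{k/2-1/4}$. The third part is smaller in absolute value than any power of $h$. So the integral is positive for small $h$, which contradicts \eqref{eq:zero}.
\end{proof}

We can now answer the question of the Introduction.

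\begin{thm}\label{thm:main}
Assume (H1)--(H2).
\begin{enumerate}
\item[(i)] Fix $b$ and $\sigma$. The game has a value in mixed strategies for all $g,f,\Phi$ if and only if $a(t,x)$ is one-sided for every $(t,x)\in[0,T]\times\partial\cO$. In that case the value solves \eqref{eq:pde} with $F=\val f$. Otherwise there is a constant matrix $f$ for which no choice of $g$ and $\Phi$ gives a value.
\item[(ii)] Suppose that $f$ does not depend on $y$, and that $\val[a]+\val[-a]\ne0$ on $[0,T]\times\partial\cO$. Then the game has a value in mixed strategies if and only if $(a(t,x),f(t,x))$ is balanced for every $(t,x)\in[0,T]\times\partial\cO$.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency in both parts follows from Theorem~\ref{thm:conv}(ii) and Remark~\ref{rmk:bal}.

Conversely, let $W$ be a value. By Theorem~\ref{thm:conv}(i), it solves \eqref{eq:pde} with $F=F_\rho$ for every $\rho$. By Theorem~\ref{thm:uniq}(ii), the number $\Lambda_\rho(a(t,x),f(t,x,W(t,x)))$ does not depend on $\rho$, at any boundary point. Now apply Proposition~\ref{pro:two} for (i), and Theorem~\ref{thm:mass} for (ii).
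\end{proof}

\begin{rmk}
Let $\cO=(0,1)$, $\sigma=\sqrt a$ and $f=\big(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\big)$.

Take $a=\big(\begin{smallmatrix}1&2\\3&4\end{smallmatrix}\big)$, so that $\val[a]+\val[-a]=1$. A balanced level would satisfy $|\lambda|<1$ and $(1-\lambda)^2\ell_1\ell_4\equiv(1+\lambda)^2\ell_2\ell_3$. This contradicts \eqref{eq:ellasym}. So the game has no value in mixed strategies.

Take instead $a=\big(\begin{smallmatrix}a_1&a_2\\a_2&a_1\end{smallmatrix}\big)$ with $a_1\ne a_2$. Uniform mixing is optimal at every stage, and Theorem~\ref{thm:mass} gives $\Lambda_\rho=(a_1-a_2)/(a_1+a_2)$ for all $\rho$. This differs from $\val f=0$, and the pair is not balanced. So the hypothesis on $a$ cannot be dropped from the last assertion of Theorem~\ref{thm:mass}. For unbalanced pairs on which all patterns agree, we do not decide convergence along nonperiodic partitions.
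\end{rmk}

\subsection{The size of the effect}

The next theorem shows that one game can nearly attain both bounds of Theorem~\ref{thm:cell}(iii).

\begin{thm}\label{thm:swing}
For every $\vp\in(0,1/2)$ there are finite sets $U,V$, a positive matrix $a$, a matrix $f$ with entries in $\{0,1\}$, and a number $\delta>0$, such that
\[\Lambda_{(1)}(a,f)\le\vp\qquad\text{and}\qquad\Lambda_{(1,\delta)}(a,f)\ge1-\vp.\]
\end{thm}

\begin{proof}
Put $\kappa=9/\vp$. Let $q_0,q_1\in(0,1)$ be rational numbers, to be chosen below, with common denominator $N$. Put $s_\iota=q_\iota/\kappa^2$ for $\iota=0,1$. Take $U=\{0,1\}\times\mathbf Z_N$ and $V=\mathbf Z_N$. For $u=(\iota,i)$ and $v=j$, set
\[(a,f)=\begin{cases}(1,0)&\text{if }i+j\in\{0,\dots,q_\iota N-1\}\pmod N,\\(s_\iota,\iota)&\text{otherwise.}\end{cases}\]
Either player can make $i+j$ uniform. So $S^{f-\lambda}_h=\max(A^0_h,A^1_h)$, where
\[A^\iota_hw=q_\iota\big(P_hw-\lambda\ell_h\big)+(1-q_\iota)\big(P_{s_\iota h}w+(\iota-\lambda)\ell_{s_\iota h}\big).\]

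\textbf{First Step: equal steps.} Let $\lambda=\vp$ and $z=\vp\theta_1-\theta_\kappa$. We have $P_1e_\kappa\le P_1e_1\le\sqrt\me\,e_1$ and $2\me^{3/2}<9$. So \eqref{eq:thup} and \eqref{eq:thlow} give
\begin{gather*}
P_1z-z-\vp\ell_1\le-\frac\vp{2\me}e_1+\frac{P_1e_\kappa-e_\kappa}\kappa\le-\frac{e_\kappa}\kappa,\\
P_{s_\iota}z-z+(\iota-\vp)\ell_{s_\iota}\le\kappa s_\iota e_\kappa=q_\iota\frac{e_\kappa}\kappa.
\end{gather*}
Hence $A^\iota_1z\le z$ for $\iota=0,1$. Theorem~\ref{thm:cell}(ii) gives $\Lambda_{(1)}\le\vp$, for any choice of $q_0$ and $q_1$.

\textbf{Second Step: alternating steps.} Let $\lambda=1-\vp$ and $r=\sqrt{s_1}$. We choose $q_1$, then $\delta$, then $q_0$. On $[0,r]$,
\[A^1_10\ge(1-q_1)\vp r\ell_1(1)-q_1=:3c.\]
Since $r=\sqrt{q_1}/\kappa$, we can fix $q_1$ so small that $0<c<1$. Put $z=ce_1$ and $c'=cs_1/(4\me)$. For $\delta\le1$, inequality \eqref{eq:thup} gives
\[A^1_\delta z\ge z':=z+2c'\delta e_1-2\ell_\delta.\]
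Fix $\delta$ so small that $\|z'\|_\infty\le2c$, and that $z'\ge z+c'\delta e_1$ on $[r,\infty)$.

On $[0,r]$ we then have $A^1_1z'\ge3c-2c\ge z$. The function $z'$ and its derivative are $O(e_1)$, so
\[\sup_x\me^x|A^0_1z'-z'|(x)\to0\quad\text{as }q_0\to0.\]
Fix $q_0$ so small that $A^0_1z'\ge z$ on $[r,\infty)$. Then $S_1^{f-\lambda}S_\delta^{f-\lambda}z\ge z$ everywhere. Theorem~\ref{thm:cell}(ii) gives $\Lambda_{(1,\delta)}\ge1-\vp$.
\end{proof}

\section{Appendix: Complementary results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Fix $(u,v)$.

(i) By \eqref{eq:mom}, the boundary is reached before time $t+h$ with probability $O(h^4)$. Hence $\E\eta_{t+h}^2=O(h^3)$. Put
\[\hat Y_s=Y_s-\varphi(s,X_s)-c,\qquad \hat Z_s=Z_s-\sigma^*\nabla\varphi(s,X_s).\]
By It\^o's formula, $(\hat Y,\hat Z)$ solves a GBSDE with terminal value $0$. Its $\dif\eta$-coefficient is bounded. Its $\dif s$-coefficient is $\hat g(s,X_s)+O(|\hat Y_s|+|\hat Z_s|)$, where
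\[\hat g=\partial_t\varphi+H(\cdot,\cdot,\varphi+c,\nabla\varphi,D^2\varphi).\]
The standard a priori estimate gives
\[\E\Big[\sup_s|\hat Y_s|^2+\int_t^{t+h}|\hat Z_s|^2\dif s\Big]\le C\,\E(h+\eta_{t+h})^2\le Ch^2.\]
Thus $\hat Y_t=\E\int_t^{t+h}\hat g(s,X_s)\dif s+O(h^{3/2})=h\hat g(t,x)+o(h)$.

(ii) Write $g(\cdot,Z)=g(\cdot,0)+\langle\vartheta,Z\rangle$ with a bounded process $\vartheta$. Let $\tilde\Pb$ be the measure under which $\tilde B=B-\int\vartheta\dif s$ is a Brownian motion. By the Cauchy--Schwarz inequality, \eqref{eq:mom} and its conditional versions hold under $\tilde\Pb$. We have
\[Y_s=\tilde\E\Big[\Psi(X_{t+h})+\int_s^{t+h}f(r,X_r,Y_r)\dif\eta_r\,\Big|\,\mathcal F_s\Big]+O(h).\]
In particular $|Y_s-\Psi(X_s)|\le C\sqrt h$. It\^o's formula for $\varphi$ gives
\[Y_t=\varphi(x)+\tilde\E\,\omega(\phi(X_{t+h}))+\tilde\E\int_t^{t+h}\big(\partial_n\varphi(X_s)+f(s,X_s,Y_s)\big)\dif\eta_s+O(h).\]
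When $X_s\in\partial\cO$, we have $|X_s-\bar x|\le2|X_s-x|$. So on the support of $\dif\eta$, the integrand differs from $\partial_n\varphi(\bar x)+f(t,\bar x,\Psi(x))$ by at most $C(\sqrt h+\sup_s|X_s-x|)$. By \eqref{eq:mom}, replacing the integrand by this constant costs $O(h)$.

The pair $(\phi(X),\eta)$ solves the one-dimensional Skorokhod problem for the path
\[s\mapsto d+\int_t^sO(1)\dif r+\int_t^s\langle\sigma^*\nabla\phi(r,X_r),\dif\tilde B_r\rangle.\]
By Doob's inequality and \eqref{eq:mom}, the expected uniform distance between this path and $d+\langle\sigma^*\nabla\phi(t,x),\tilde B_s-\tilde B_t\rangle$ is $O(h)$. The Skorokhod map is Lipschitz for the uniform norm. Therefore
\[\tilde\E\,\omega(\phi(X_{t+h}))=P_{a(t,x)h}\omega(d)+O(h),\qquad \tilde\E\,\eta_{t+h}=\ell_{a(t,x)h}(d)+O(h).\]
This proves the first formula. The second follows from $|a(t,x)-a(t,\bar x)|\le Cd$ and $\partial_s\ell_s(d)=p_s(d)\le1/d$.
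\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Call the maximum point $(t_0,x_0)$. Adding a quartic term to $\chi$, we may assume that the maximum is strict. If $x_0\in\cO$, put $c=0$. If $x_0\in\partial\cO$, suppose that \eqref{eq:alt2} fails, and choose $c$ such that, at $(t_0,x_0)$,
\begin{equation}\label{eq:c}
\partial_n\chi+F_1(\cdot,W_1)+c<0<F_2(\cdot,W_2)+c.
\end{equation}
Let $(t,x,s,y)$ maximize
\[W_1(t,x)-W_2(s,y)-\chi(t,x)-c\big(\phi(x)-\phi(y)\big)-\frac{|x-y|^2+|t-s|^2}{2\vp}.\]
As $\vp\to0$, both $(t,x)$ and $(s,y)$ tend to $(t_0,x_0)$, and the last term tends to $0$. Moreover, $W_1(t,x)$ and $W_2(s,y)$ tend to their values at $(t_0,x_0)$.

Apply the theorem on sums \citep[Theorem 3.2]{CIL} to $W_1-\chi-c\phi$ and $W_2-c\phi$. It gives a limiting superjet of $W_1$ at $(t,x)$ and a limiting subjet of $W_2$ at $(s,y)$. Their time derivatives differ by $\partial_t\chi(t,x)$, and their gradients are
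\[p_1=\frac{x-y}\vp+c\nabla\phi(x)+\nabla\chi(t,x),\qquad p_2=\frac{x-y}\vp+c\nabla\phi(y).\]
Their spatial Hessians are $A_1+cD^2\phi(x)+D^2\chi(t,x)$ and $A_2+cD^2\phi(y)$, where
\[\Tr\{\sigma\sigma^*(t,x)A_1\}-\Tr\{\sigma\sigma^*(s,y)A_2\}\le\frac3\vp|\sigma(t,x)-\sigma(s,y)|^2\to0.\]

If $x\in\partial\cO$, Taylor's formula and $\phi(y)\ge0$ give $\langle x-y,\nabla\phi(x)\rangle\le C|x-y|^2$. So $\langle p_1,\nabla\phi(x)\rangle\le\partial_n\chi+c+o(1)$. Similarly, if $y\in\partial\cO$, then $\langle p_2,\nabla\phi(y)\rangle\ge c-o(1)$. By \eqref{eq:c}, both boundary inequalities fail for small $\vp$. Hence both interior inequalities hold.

Subtract them and use \eqref{eq:val} and (H1). Since $p_1-p_2\to\nabla\chi(t_0,x_0)$ and $(|x-y|+|t-s|)\,|p_2|\to0$, letting $\vp\to0$ gives \eqref{eq:alt1}.
\end{proof}

\end{document}
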